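\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumitem}

\newcommand{\Vars}[1]{\mathit{Vars}(#1)}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\prof}{\mathsf{prof}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\symm}{\mathbin{\triangle}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Parametric solutions of constraints\\ over nested sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cantone, De Domenico, Maugeri, and Omodeo reduced the satisfiability of constraints involving difference and singleton, over the well-founded sets, to that of Boolean formulae. We ask whether such constraints can also be \emph{solved} as Boolean equations are, by terms subject to no side conditions. Terms are built from $\emptyset$, $\cup$, $\setminus$, and $\{\cdot\}$.

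We prove that the models of any unquantified constraint in this signature are the values of finitely many tuples of terms. The least number of tuples equals the number of maximal families of Venn regions that are simultaneously infinite in some model. For conjunctions of literals $u=v\setminus w$, $u\neq v\setminus w$ and of $m$ atoms $x=\{y\}$, its worst-case value is exactly the width of the lattice of partitions of $m$ objects.

A satisfiable constraint has a most general unifier when one tuple suffices, and otherwise has no maximally general unifier at all. Telling the two cases apart is $\Theta_2^p$-complete. When some variables are held fixed as coefficients, solvability by terms is undecidable, already for one equation with one unknown and one coefficient.
\end{abstract}

\section*{Introduction}

In \cite{CDMO}, conjunctions of literals $u=v\setminus w$, $u\neq v\setminus w$, and $x=\{y\}$ are translated in quadratic time into equisatisfiable formulae about Boolean rings of sets. Boolean equations, however, offer more than a satisfiability test. By a theorem of L\"owenheim (see \cite{MN89}), all solutions of a solvable system are obtained by evaluating a single tuple of terms. Does anything of this kind hold for nested sets?

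A hint comes from the third translation example in \cite{CDMO}, where an \emph{ad hoc} argument shows that the models of $x=y\setminus y'\wedge x=z\setminus z'\wedge z=\{y\}$ are exactly the assignments
\begin{equation}\label{eq:hint}
x\mapsto\emptyset,\quad y\mapsto s,\quad z\mapsto\{s\},\quad y'\mapsto s\cup s',\quad z'\mapsto\{s\}\cup s'',
\end{equation}
with $s,s',s''$ arbitrary sets. Unlike the solved forms returned by set-constraint solvers, this description carries no residual conditions such as $s\neq s'$ or $s\notin s''$.

We show that every constraint has finitely many descriptions like \eqref{eq:hint} which together account for all of its models, and we determine how many are needed. The answer depends only on a Boolean feature of the models, namely on which of their Venn regions are infinite. One description always suffices for satisfiable conjunctions of Boolean and membership literals. It is the singleton operator, the construct added in \cite{CDMO}, that makes more of them necessary.

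Other parts of Boolean equation solving do not carry over. As soon as two descriptions are needed, every solution by terms can be properly generalized. Moreover, solvability with symbolic coefficients, which is decidable in the Boolean case, becomes undecidable.

\begin{center}------------\end{center}

Sec.~\ref{sec:prelim} introduces constraints, their solutions, and the invariant $\mu$ that will count them. Sec.~\ref{sec:cases} shows that terms can perform a limited kind of case distinction. In Sec.~\ref{sec:param} we construct the solutions, prove that $\mu$ of them are necessary and sufficient, and find the worst-case value of $\mu$. As a by-product, we characterize the relations that are existentially expressible in the source language of \cite{CDMO}. Most general solutions are the subject of Sec.~\ref{sec:mgu}, and the undecidability result is in Sec.~\ref{sec:undec}. Earlier work is discussed in Sec.~\ref{sec:related}.

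\section{Constraints and their solutions}\label{sec:prelim}

\emph{Terms} are built from set variables and $\emptyset$ by means of $\cup$, $\setminus$, and $\{\cdot\}$. Intersection $s\cap t$, symmetric difference $s\symm t$, and enumerations $\{t_1,\dots,t_k\}$ are abbreviations, and empty unions stand for $\emptyset$. Each hereditarily finite set is denoted by a variable-free term, with which we identify it. The \emph{size} of a term is the number of its distinct subterms. A \emph{constraint} is a propositional combination of atoms $s=t$ and $s\in t$. We write $s\subseteq t$ for $s\setminus t=\emptyset$.

A \emph{set assignment} $A$ maps finitely many variables into the von Neumann universe. It gives a value $At$ to each term $t$ in those variables, and is tacitly assumed to be defined wherever it is applied. It is \emph{hereditarily finite} if all its values are. A \emph{model} of a constraint $\Phi$ is an assignment over $\Vars{\Phi}$ that satisfies $\Phi$. We write $\models\Phi$ if all assignments satisfy $\Phi$, and $\rk(e)$ for the rank of a set $e$.

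\begin{definition}
A \emph{substitution} $\sigma$ over a finite set $X$ of variables associates a term $\sigma v$ with each $v\in X$. Its \emph{values} are the assignments $A\sigma\colon v\mapsto A(\sigma v)$ over $X$. It \emph{fixes} an assignment $M$ over $X$ if its terms involve only variables from $X$ and $M\sigma=M$. A substitution $\tau$ over $X$ is an \emph{instance} of $\sigma$ if there is a substitution $\lambda$ such that $A\tau=(A\lambda)\sigma$ for all $A$. The instance is \emph{proper} if $\sigma$ is not an instance of $\tau$.

A \emph{solution} of $\Phi$ is a substitution over $\Vars{\Phi}$ all of whose values are models of $\Phi$. A solution is \emph{reproductive} if it fixes every model, and \emph{most general} if every solution is an instance of it.
\end{definition}

Thus the solutions of an equation are its unifiers modulo the identities that hold for well-founded sets. Every value of an instance of $\sigma$ is a value of $\sigma$. A reproductive solution $\rho$ is most general, because $A\tau=(A\tau)\rho$ for every solution $\tau$. We write $t\lambda$ for the result of applying $\lambda$ to a term $t$.

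Sometimes a set $C\subseteq X$ of \emph{coefficients} (free constants) is singled out. The same notions are then understood \emph{relative to $C$}: every substitution, $\lambda$ included, must send each $c\in C$ to itself. Unless coefficients are mentioned, $C$ is empty.

\subsection{Places, profiles, and supports}

The \emph{place} of a set $e$ in an assignment $M$ over $X$ is $\pl_M(e)\coloneqq\{v\in X\mid e\in Mv\}$. For $\emptyset\neq W\subseteq X$, the sets of place $W$ make up the Venn region denoted by
\[
\textstyle R_W\coloneqq\big(\bigcap_{v\in W}v\big)\setminus\bigcup_{v\in X\setminus W}v .
\]

\begin{definition}
The \emph{profile} $\prof(M)$ is the family of all $W\subseteq X$ that are the place of infinitely many sets (so it always contains $\emptyset$). For a class $\K$ of assignments over $X$, let $\mu(\K)$ be the number of $\subseteq$-maximal members of $\{\prof(M)\mid M\in\K\}$. We write $\mu(\Phi)$ when $\K$ is the class of models of $\Phi$.
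\end{definition}

The \emph{exceptions} of a term $t$ are the terms $r$ such that $\{r\}$ occurs in $t$ outside the scope of any other singleton. For a set $U$ of variables, write $U\Vdash t$ if $t$ comes out true under the following reading: $\cup$ is `or', $\setminus$ is `and not', the variables in $U$ are true, and all other variables, $\emptyset$, and all singleton terms are false. By induction on $t$, we have $\emptyset\nVdash t$; also, $e\in At$ is equivalent to $\pl_A(e)\Vdash t$ whenever $e$ is not the value under $A$ of an exception of $t$.

Let $\sigma$ be a substitution over $X$, and let $Z$ be the set of variables occurring in its terms. For $U\subseteq Z$ put $\sigma^\circ(U)\coloneqq\{v\in X\mid U\Vdash\sigma v\}$. The range of $\sigma^\circ$ is the \emph{support} $\supp(\sigma)$. The exceptions of $\sigma$ are those of its terms. By the above,
\begin{equation}\label{eq:places}
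\pl_{A\sigma}(e)=\sigma^\circ(\pl_A(e))\quad\text{unless $e=Ar$ for some exception $r$ of $\sigma$.}
\end{equation}

\begin{lemma}\label{lem:support}
Let $\sigma$ be a substitution and $K$ a natural number.
\begin{enumerate}[label=(\alph*)]
\item $\prof(A\sigma)=\sigma^\circ[\prof(A)]$ for every $A$ over $Z$. Hence $\supp(\sigma)$ is the greatest of the profiles of the values of $\sigma$.
\item If $\sigma$ has at most $K$ exceptions, and $W$ is the place of more than $K$ sets in some value of $\sigma$, then $W\in\supp(\sigma)$.
\item In some hereditarily finite value of $\sigma$, each $W\in\supp(\sigma)$ is the place of more than $K$ sets.
\end{enumerate}
\end{lemma}
\begin{proof}
There are finitely many places and exceptions, so \eqref{eq:places} gives the equality in (a). The profile $\supp(\sigma)$ is attained when all regions of $A$ are infinite. Claim (b) is immediate from \eqref{eq:places}. For (c), let each region of $A$ consist of $K+K'+1$ natural numbers, where $K'$ is the number of exceptions of $\sigma$.\qed
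\end{proof}

\subsection{Normal conjunctions and existential expressibility}

\begin{lemma}\label{lem:equation}
Every constraint $\theta$ is equivalent to an equation $e_\theta=\emptyset$, where $e_\theta$ has the same variables as $\theta$ and size linear in the length of $\theta$.
\end{lemma}
\begin{proof}
Put $e_{s=t}\coloneqq s\symm t$, \ $e_{s\in t}\coloneqq\{s\}\setminus t$, \ $e_{\theta\wedge\theta'}\coloneqq e_\theta\cup e_{\theta'}$, and $e_{\neg\theta}\coloneqq\{e_\theta\}\cap\{\emptyset\}$. Define the other connectives from $\wedge$ and $\neg$.\qed
\end{proof}

A \emph{normal conjunction} is a conjunction of literals $u=v\setminus w$, $u\neq v\setminus w$, and $x=\{y\}$, with $u,v,w,x,y$ variables. These form the source language of \cite{CDMO}, whose satisfiability problem is \NP-complete \cite{COP90,CDMO}. The next lemma, whose routine proof is in Appendix~\ref{app:normal}, shows that they lose no generality. In particular, satisfiability of arbitrary constraints is in \NP.

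\begin{lemma}\label{lem:normal}
From a constraint $\Phi$ with variables $X$ one can compute in polynomial time a normal conjunction $\Phi'$ with variables $X'\supseteq X$ and a substitution $\eta$ over $X'$ with the following properties. The terms of $\eta$ involve only variables from $X$, we have $\eta v=v$ for $v\in X$, and the models of $\Phi'$ are exactly the assignments $M\eta$ with $M$ a model of $\Phi$. These properties imply $\mu(\Phi')=\mu(\Phi)$.
\end{lemma}

Following \cite{CDMO}, we call a class $\K$ of assignments over $X$ \emph{existentially expressible} if it is defined by a formula $(\exists\vec z)\,\Psi$ with $\Psi$ a normal conjunction. By Lemma~\ref{lem:normal}, allowing arbitrary constraints $\Psi$ gives the same notion.

\section{Definability of case distinctions by terms}\label{sec:cases}

Suppose we had a term for `if $\theta$ then $s$ else $t$'. A reproductive solution would then be easy to write: keep the given assignment if it is a model, and otherwise replace it by a fixed model. No such term exists in general, as Example~\ref{ex:two} will show. One does exist when the two branches differ only by members that can be listed.

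\begin{lemma}[Patching]\label{lem:patch}
If $\models\theta\longrightarrow s\symm t\subseteq\{r_1,\dots,r_k\}$, then the term
\[
\textstyle t\symm\Big((s\symm t)\cap\bigcup_{j=1}^k\big(\{r_j\}\cap\{r_j\symm e_\theta\}\big)\Big)
\]
has the value of $s$ when $\theta$ holds, and the value of $t$ otherwise.
\end{lemma}
\begin{proof}
When $\theta$ holds, $e_\theta$ is empty and the big union equals $\{r_1,\dots,r_k\}$. The term then equals $t\symm(s\symm t)=s$. When $\theta$ fails, $r_j\symm e_\theta\neq r_j$ for all $j$, so the union is empty.\qed
\end{proof}

The next lemma lets one substitution take over values of another, even when their terms are far apart, provided that its support is large enough.

\begin{lemma}[Absorption]\label{lem:absorb}
Work relative to a set $C\subseteq X$ of coefficients. Let $\sigma,\tau$ be substitutions over $X$, let $\theta$ be a constraint, and let $r_1,\dots,r_k$ be terms. Suppose that
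\[
A\models\theta\ \text{ and }\ e\notin\{Ar_1,\dots,Ar_k\}\quad\text{imply}\quad\pl_{A\tau}(e)\in\supp(\sigma).
\]
Then there is a substitution $\pi$ over $X$ such that:
\begin{enumerate}[label=(\alph*)]
\item each value of $\pi$ is a value of $\sigma$ or has the form $A\tau$ with $A\models\theta$;
\item $\sigma$ is an instance of $\pi$;
\item $\pi$ has an instance $\rho$, involving only variables that occur in $\theta,r_1,\dots,r_k$ or in the terms of $\tau$, such that $A\rho=A\tau$ whenever $A\models\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be the set of variables allowed in (c), and $Z$ the set of those in the terms of $\sigma$. After renaming we may assume $Y\cap Z=C$. Let $q$ be a new variable. For each $W\in\supp(\sigma)$ choose $U_W\subseteq Z$ with $\sigma^\circ(U_W)=W$, taking $U_\emptyset=\emptyset$. Since $\sigma c=c$ for $c\in C$, we have $U_W\cap C=W\cap C$. Put $\lambda c\coloneqq c$ for $c\in C$, and
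\begin{align*}
\lambda z&\coloneqq\textstyle z\cup\big(q\cap\bigcup_{W\in\supp(\sigma),\ z\in U_W}R_W\tau\big)\qquad(z\in Z\setminus C),\\
u&\coloneqq\textstyle\{\emptyset\}\cup\bigcup_{v\in X}\tau v,\\
\theta'&\coloneqq\textstyle\theta\ \wedge\ q=u\ \wedge\ \bigwedge_{z\in Z\setminus C}z=\emptyset .
\end{align*}

Let $A\models\theta'$, let $e$ differ from all $Ar_j$, and put $W\coloneqq\pl_{A\tau}(e)$, so that $W\in\supp(\sigma)$. For $z\in Z\setminus C$, we have $e\in A(\lambda z)$ iff $z\in U_W$, because $Az$ is empty and $Aq$ includes all regions of $A\tau$. For $c\in C$, we have $e\in Ac$ iff $c\in W$ iff $c\in U_W$. Hence $\pl_{A\lambda}(e)=U_W$. By \eqref{eq:places}, $e$ has place $W$ in $(A\lambda)\sigma$ too, unless $e=A(r\lambda)$ for an exception $r$ of $\sigma$.

So, under $\theta'$, each member of $\tau v\symm(\sigma v)\lambda$ is the value of one of the finitely many terms $r_j$ and $r\lambda$. Lemma~\ref{lem:patch} gives a term $\pi v$ that agrees with $\tau v$ when $\theta'$ holds and with $(\sigma v)\lambda$ otherwise. For $c\in C$ we can take $\pi c\coloneqq c$. This proves (a).

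Substituting $\emptyset$ for $q$ falsifies $\theta'$ and makes each $\lambda z$ equal to $z$, which proves (b). Substituting $u$ for $q$, and $\emptyset$ for each $z\in Z\setminus C$, makes $\theta'$ equivalent to $\theta$, which proves (c).\qed
\end{proof}

\section{Finite parametrization of the models of a constraint}\label{sec:param}

We shall prove that the models of a constraint $\Phi$ are the values of $\mu(\Phi)$ solutions, and of no fewer.

\subsection*{Solution examples}

\begin{example}
The constraints $x\in y$, $x\notin y$, and $x\neq y$ have reproductive solutions which leave $x$ unchanged and send $y$, respectively, to
\[
y\cup\{x\},\qquad y\setminus\{x\},\qquad y\symm\big(\{\emptyset\}\cap\{x\symm y\}\big).
\]
Although $x\neq y$ is a Boolean literal, singletons are needed to solve it: a singleton-free term is empty whenever all its variables are.
\end{example}

\begin{example}\label{ex:two}
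The constraint $x=\emptyset\vee y=\emptyset$ has two maximal profiles, $\{\emptyset,\{x\}\}$ and $\{\emptyset,\{y\}\}$. By Lemma~\ref{lem:support}(a), no single solution yields all of its models. The two solutions $(x,\emptyset)$ and $(\emptyset,y)$ do so together. Yet the solution $(\{\emptyset\}\cap\{p\},\ \{\emptyset\}\setminus\{p\})$ is an instance of neither. Accounting for all models is thus a different task from accounting for all solutions, which we take up in Sec.~\ref{sec:mgu}.
\end{example}

\subsection{Each model of a normal conjunction can be lifted into a solution}\label{sec:lift}

Let $\Phi$ be a normal conjunction with variables $X$ and singleton atoms $x_i=\{y_i\}$, for $i=1,\dots,m$. Let $M$ be a model of $\Phi$. Write $i\sim_M j$ if $My_i=My_j$, and put
\begin{align*}
E_M&\coloneqq\bigcup_{u=v\setminus w\text{ in }\Phi}\big(u\symm(v\setminus w)\big)\ \cup\ \bigcup_{i=1}^m x_i\ \cup\ \bigcup_{i\sim_M j}(y_i\symm y_j),\\
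P_M&\coloneqq\{W\subseteq X\mid W\nVdash E_M\}.
\end{align*}
The term $E_M$ has no exceptions. Hence, for every $A$ over $X$, a set lies outside $AE_M$ iff its place in $A$ belongs to $P_M$.

Call the sets $My_1,\dots,My_m$ \emph{named} in $M$. They are exactly the members of $ME_M$, and therefore
\begin{equation}\label{eq:unnamed}
\pl_M(e)\in P_M\ \text{ for every unnamed set $e$;}\qquad\text{in particular, }\prof(M)\subseteq P_M .
\end{equation}

The following construction adapts the passage from flat to nested models in \cite{CDMO}, an idea going back to \cite{FOS80}. Here it has to be carried out by terms, on top of an arbitrary assignment whose members could collide with the sets being built.

\begin{lemma}\label{lem:lift}
$\Phi$ has a solution $\sigma_M$ with support $P_M$, and a solution $\rho_M$ that fixes every model $M'$ with $P_{M'}\subseteq P_M$. Their terms have size polynomial in the length of $\Phi$.
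\end{lemma}
\begin{proof}
We write $\sim$ for $\sim_M$ and $\sigma$ for $\sigma_M$.

\smallskip\noindent\emph{Construction.}
Choose a \emph{witness} in $Mu\symm(Mv\setminus Mw)$ for each literal $u\neq v\setminus w$ of $\Phi$, and a witness in $My_i\symm My_j$ for each pair $i\not\sim j$. Form a list $W_1,\dots,W_n$ of members of $P_M$ consisting of
\begin{itemize}
\item the places in $M$ of the unnamed witnesses, and
\item for each $i$ with $y_i\in\bigcup P_M$, one member of $P_M$ containing $y_i$.
\end{itemize}

By recursion on $\rk(My_i)$, call the index $i$ \emph{heavy} if $y_i\in\bigcup P_M$ or if $My_j\in My_i$ for some heavy $j$. Call it \emph{light} otherwise. If $i$ is light, then $My_i$ has no unnamed member, by \eqref{eq:unnamed}. So
\begin{equation}\label{eq:light}
My_i=\{My_j\mid My_j\in My_i\},\quad\text{and all these $j$ are light.}
\end{equation}
Hence $G\coloneqq\{My_i\mid i\text{ light}\}$ is hereditarily finite, and is denoted by an enumeration term of size $\mathcal{O}(m^2+1)$. Define the terms
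\[
\textstyle f_0\coloneqq G\cup\bigcup_{v\in X}v,\qquad f_{h+1}\coloneqq\{f_h\},\qquad g_h\coloneqq\{f_h,f_n\}\quad(1\leq h\leq n).
\]
By recursion on $\rk(Mv)$, put
\begin{equation}\label{eq:sigma}
\sigma v\coloneqq\big(v\setminus(E_M\cup G)\big)\ \cup\ \{g_h\mid v\in W_h\}\ \cup\ \{\sigma y_i\mid My_i\in Mv\}.
\end{equation}
Then $\sigma^\circ(U)=U$ for $U\in P_M$, and $\sigma^\circ(U)=\emptyset$ otherwise. So $\supp(\sigma)=P_M$.

To see that $\sigma$ is a solution, fix any $A$ over $X$ and put $N\coloneqq A\sigma$.

\smallskip\noindent\emph{The three kinds of members in \eqref{eq:sigma} do not collide.}
Call a set \emph{old} if it belongs to some $Av$, but to neither $AE_M$ nor $G$. Let $\alpha\coloneqq\rk(Af_0)+n+1$. The sets $Ag_1,\dots,Ag_n$ are pairwise distinct and have rank $\alpha$. Old sets and members of $G$ have rank less than $\alpha$.

If $i$ is light, no member of $P_M$ contains $y_i$, so the first two parts of $\sigma y_i$ are empty. By \eqref{eq:light} and induction, $Ny_i=My_i$. This set belongs to $G$, so it is neither old nor one of the $Ag_h$.

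If $i$ is heavy, $Ny_i$ has a member $Ag_h$, or a member $Ny_j$ with $j$ heavy and $My_j\in My_i$. By induction, $\rk(Ny_i)>\alpha$.

Thus the old sets, the $Ag_h$, and the $Ny_i$ form three disjoint families. It follows from \eqref{eq:sigma} that
\begin{equation}\label{eq:oldnew}
\pl_N(e)=\pl_A(e)\in P_M\ \text{ for old $e$},\qquad\pl_N(Ag_h)=W_h,
\end{equation}
and that all sets outside the three families have place $\emptyset$ in $N$.

\smallskip\noindent\emph{$Ny_i=Ny_j$ holds iff $i\sim j$.}
If $i\sim j$, then $y_i\symm y_j$ is one of the parts of $E_M$, and $My_i=My_j$. So each of the three parts of \eqref{eq:sigma} has the same value for $y_i$ as for $y_j$.

For $i\not\sim j$, we prove $Ny_i\neq Ny_j$ by induction on $\max(\rk(My_i),\rk(My_j))$. Let $d$ be the witness of the pair, say $d\in My_i\setminus My_j$. If $d$ is unnamed, its place is some $W_h$, and then $Ag_h\in Ny_i\setminus Ny_j$ by \eqref{eq:oldnew}. If $d=My_l$, then $Ny_l\in Ny_i$. Were $Ny_l$ also in $Ny_j$, the disjointness of the three families would give $Ny_l=Ny_{l'}$ for some $l'$ with $My_{l'}\in My_j$. But $l\not\sim l'$, since $My_l\notin My_j$, and this contradicts the induction hypothesis.

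As a consequence,
\begin{equation}\label{eq:named}
\pl_N(Ny_i)=\pl_M(My_i)\qquad(i=1,\dots,m).
\end{equation}

\smallskip\noindent\emph{$N$ is a model.}
By \eqref{eq:oldnew} and \eqref{eq:named}, each place occurring in $N$ belongs to $P_M$ or occurs in $M$. For a literal $u=v\setminus w$ of $\Phi$, such a place contains $u$ iff it contains $v$ but not $w$. So these literals hold in $N$. The place in $M$ of every witness occurs in $N$, so the literals $u\neq v\setminus w$ hold as well. Finally, $x_i$ is one of the parts of $E_M$, so the first two parts of $\sigma x_i$ are empty and $Nx_i=\{Ny_j\mid j\sim i\}=\{Ny_i\}$.

\smallskip\noindent\emph{The solution $\rho_M$.}
Let $\theta$ be $\Phi\wedge E_M\subseteq\{y_1,\dots,y_m\}$. By \eqref{eq:sigma}, $\theta$ implies
\[
v\symm\sigma v\ \subseteq\ \{y_1,\dots,y_m\}\cup G\cup\{g_1,\dots,g_n\}\cup\{\sigma y_1,\dots,\sigma y_m\}.
\]
Lemma~\ref{lem:patch} gives a term $\rho_Mv$ that agrees with $v$ when $\theta$ holds and with $\sigma v$ otherwise. In both cases the value of $\rho_M$ is a model. If $M'$ is a model with $P_{M'}\subseteq P_M$, then by \eqref{eq:unnamed} no set unnamed in $M'$ belongs to $M'E_M$. So $M'\models\theta$, and $\rho_M$ fixes $M'$.

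Since $n$ is at most quadratic in the length of $\Phi$, all terms used have polynomial size.\qed
\end{proof}

By Lemmas~\ref{lem:lift} and~\ref{lem:support}(a), each $P_M$ is the profile of some model. Together with \eqref{eq:unnamed}, this gives:

\begin{corollary}\label{cor:profiles}
For a normal conjunction, each family $P_M$ is the profile of a model, and the maximal profiles of models are exactly the maximal families $P_M$.\qed
\end{corollary}

\subsection{$\mu(\Phi)$ solutions are sufficient and necessary}

\begin{lemma}\label{lem:count}
Let $\K$ be the class of all values of the substitutions $\sigma_1,\dots,\sigma_k$ over $X$. Then $k\geq\mu(\K)$, and $\K$ is also the class of all values of some $\mu(\K)$ substitutions.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:support}(a), the maximal profiles in $\K$ are exactly the maximal members of $\{\supp(\sigma_1),\dots,\supp(\sigma_k)\}$. Hence $k\geq\mu(\K)$.

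If $k>\mu(\K)$, then $\supp(\sigma_j)\subseteq\supp(\sigma_i)$ for some $j\neq i$. By \eqref{eq:places}, Lemma~\ref{lem:absorb} applies with $\sigma=\sigma_i$, $\tau=\sigma_j$, $\theta$ the constraint $\emptyset=\emptyset$, and the exceptions of $\sigma_j$ as the listed terms. The values of the resulting $\pi$ are exactly those of $\sigma_i$ together with those of $\sigma_j$. Replacing these two substitutions by $\pi$ lowers $k$ by one, and we can repeat the step.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Every constraint $\Phi$ has $\mu(\Phi)$ solutions, with terms of size polynomial in the length of $\Phi$, such that each model of $\Phi$ is fixed by one of them. No smaller collection of solutions has every model among its values.
\end{theorem}
\begin{proof}
Suppose first that $\Phi$ is a normal conjunction. Choose one model $M$ for each maximal family $P_M$, and take the solutions $\rho_M$ of Lemma~\ref{lem:lift}. Every model is fixed by one of them, and there are $\mu(\Phi)$ of them by Corollary~\ref{cor:profiles}.

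For arbitrary $\Phi$, take $\Phi'$ and $\eta$ from Lemma~\ref{lem:normal}. Each of the solutions $\rho$ just found for $\Phi'$ gives the solution $v\mapsto(\rho v)\eta$ of $\Phi$, which fixes $M$ whenever $\rho$ fixes $M\eta$.

The last claim follows from Lemma~\ref{lem:count}.\qed
\end{proof}

\begin{theorem}\label{thm:express}
A class $\K$ of assignments over $X$ is existentially expressible iff it is the class of all values of finitely many substitutions. In that case the least possible number of substitutions is $\mu(\K)$. In particular, every nonempty existentially expressible class of sets is the range of a single term.
\end{theorem}
\begin{proof}
If $(\exists\vec z)\,\Psi$ defines $\K$, we may assume $X\subseteq\Vars{\Psi}$. Apply Theorem~\ref{thm:main} to $\Psi$ and restrict the solutions to $X$. Conversely, let $\sigma_1,\dots,\sigma_k$ have their variables $\vec z$ renamed apart from $X$. Their values are then defined by $(\exists\vec z)\bigvee_i\bigwedge_{v\in X}v=\sigma_iv$. The count is Lemma~\ref{lem:count}. When $X=\{x\}$, the only two possible profiles are comparable, so $\mu(\K)\leq1$.\qed
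\end{proof}

\subsection{Worst-case analysis of the number of solutions}

We identify equivalence relations with partitions. Let $w_m$ be the largest size of an antichain of partitions of $\{1,\dots,m\}$ under refinement. Partitions with equally many blocks form an antichain. So, for $m\geq1$, we have $B_m/m\leq w_m\leq B_m$, where $B_m$ is the Bell number; hence $w_m=2^{\Theta(m\log m)}$.

\begin{theorem}\label{thm:width}
The maximum of $\mu(\Phi)$ over all normal conjunctions $\Phi$ with $m$ singleton atoms is $w_m$.
\end{theorem}
\begin{proof}
For fixed $\Phi$, the family $P_M$ depends only on $\sim_M$, and it can only grow when $\sim_M$ is refined. So distinct maximal families $P_M$ come from incomparable partitions, and $\mu(\Phi)\leq w_m$ by Corollary~\ref{cor:profiles}.

The bound is trivially attained when $m=0$. For $m\geq1$, let $\mathcal{A}$ be an antichain of $w_m$ partitions, and take $2m$ distinct variables $x_i,y_i$. For a partition $\Pi$ let
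\[
t_\Pi\coloneqq\bigcup_{\substack{\emptyset\neq B\subseteq\{1,\dots,m\}\\ B\notin\Pi}}\Big(\bigcap_{i\in B}x_i\setminus\bigcup_{i\notin B}x_i\Big).
\]
If $Mx_i=\{My_i\}$ for all $i$, the part indexed by $B$ is nonempty iff $B$ is a block of $\sim_M$. So $Mt_\Pi\neq\emptyset$ iff $\sim_M$ differs from $\Pi$. Turn
\[
\textstyle\bigwedge_{i=1}^m x_i=\{y_i\}\ \wedge\ \bigwedge_{\Pi\notin\mathcal{A}}t_\Pi\neq\emptyset
\]
into a normal conjunction $\Phi$ by naming the subterms of the $t_\Pi$ as in Appendix~\ref{app:normal}, and by writing $u\neq\emptyset$ as $u\neq u\setminus u$. This adds no singleton atoms.

The partitions $\sim_M$ of the models of $\Phi$ are exactly the members of $\mathcal{A}$. A member of $P_M$ contains no $x_i$, and hence none of the added variables. So $P_M$ consists of the sets $\{y_i\mid i\in I\}$ with $I$ a union of blocks of $\sim_M$. Therefore $P_M\subseteq P_{M'}$ iff $\sim_{M'}$ refines $\sim_M$, and $\mu(\Phi)=w_m$.\qed
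\end{proof}

We have $w_0=w_1=w_2=1$ and $w_3=3$. This explains why one description sufficed in \eqref{eq:hint}. It also gives the first part of the following extension of L\"owenheim's theorem.

\begin{corollary}\label{cor:mls}
A satisfiable constraint has a reproductive solution if it is
\begin{enumerate}[label=(\alph*)]
\item a normal conjunction with at most two singleton atoms, or
\item a conjunction of literals $u=v\setminus w$, $u\neq v\setminus w$, $u\in v$, and $u\notin v$, with $u,v,w$ variables.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} it suffices to show $\mu=1$. For (a), this is Theorem~\ref{thm:width}.

For (b) we use the convexity theorem of \cite{CDM21}: if such a conjunction entails a nonempty disjunction of equalities between variables, then it entails one of them. So there is a model in which two variables are equal only if they are equal in all models. Replace the $i$-th literal $y_i\in v$ or $y_i\notin v$ by $x_i=\{y_i\}$ together with $o=x_i\setminus v\wedge o=o\setminus o$ or with $x_i=x_i\setminus v$, respectively, where $x_i$ and $o$ are new. The new variables are defined by terms, so $\mu$ is unchanged, as in Lemma~\ref{lem:normal}. The chosen model extends to a model $M$ whose partition $\sim_M$ refines all the others. Hence $P_M$ is the only maximal family.\qed
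\end{proof}

\section{Most general solutions}\label{sec:mgu}

\subsection{A solvable constraint is either unitary or nullary}

One might hope that finitely many solutions always have all the others as instances. We show that this happens only when one solution does. The result holds with or without coefficients.

\begin{lemma}\label{lem:alternative}
Let $\sigma$ be a solution of $\Phi$ relative to a set $C$ of coefficients. Then, relative to $C$:
\begin{enumerate}[label=(\alph*)]
\item if some hereditarily finite model of $\Phi$ is not a value of $\sigma$, then $\sigma$ is a proper instance of another solution;
\item otherwise, $\Phi$ has a reproductive solution.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $H$ be such a model. Put $\tau c\coloneqq c$ for $c\in C$ and $\tau v\coloneqq Hv$ for the other variables. Let $\theta$ be $\bigwedge_{c\in C}c=Hc$, and let $r_1,\dots,r_k$ list the members of the sets $Hv$, for $v\in\Vars{\Phi}$. If $A\models\theta$, then $A\tau=H$, and every unlisted set has place $\emptyset\in\supp(\sigma)$ in $H$. Lemma~\ref{lem:absorb} gives a solution $\pi$ that has $\sigma$ as an instance and $H$ as a value. Since $H$ is not a value of $\sigma$, the instance is proper.

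(b) Disregarding coefficients, take the solutions $\rho_1,\dots,\rho_\mu$ of Theorem~\ref{thm:main}, and let $r_1,\dots,r_k$ list all their exceptions. Let $K$ be the number of exceptions of $\sigma$. The value of $\rho_i$ provided by Lemma~\ref{lem:support}(c) is a hereditarily finite model, hence a value of $\sigma$. By Lemma~\ref{lem:support}(b), $\supp(\rho_i)\subseteq\supp(\sigma)$.

Every model $M$ equals $M\rho_i$ for some $i$. So, by \eqref{eq:places}, all sets other than $Mr_1,\dots,Mr_k$ have their place in $M$ inside $\supp(\sigma)$. Apply Lemma~\ref{lem:absorb} relative to $C$, with $\tau$ the identity and $\theta=\Phi$. By its part (a), $\pi$ is a solution, and the instance $\rho$ in its part (c) is reproductive.\qed
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Suppose that $\Phi$ has a solution relative to a set $C$ of coefficients. Then, relative to $C$, exactly one of the following holds:
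\begin{enumerate}[label=(\roman*)]
\item $\Phi$ has a reproductive, hence most general, solution;
\item every solution of $\Phi$ is a proper instance of another one.
\end{enumerate}
When $C$ is empty, $\Phi$ has a solution iff it is satisfiable, and (i) holds iff $\mu(\Phi)=1$.
\end{theorem}
\begin{proof}
A most general solution is not a proper instance of any solution, so the cases exclude each other. If (i) fails, every solution falls under Lemma~\ref{lem:alternative}(a), which gives (ii). The last sentence follows from Theorem~\ref{thm:main}.\qed
\end{proof}

In the terminology of unification theory, $\Phi$ is \emph{unitary} in case (i) and \emph{nullary} in case (ii). For instance, the constraint of Example~\ref{ex:two} is nullary.

\subsection{Complexity of telling the two cases apart}

Recall that $\Theta_2^p$ is the class of problems decidable in polynomial time with logarithmically many queries to an \NP\ oracle. It is closed under complement. By a theorem of Wagner \cite{Wag87,Wag90}, the following problem is $\Theta_2^p$-hard: given propositional formulae $F_1,\dots,F_{2k}$, the satisfiable ones among which form an initial segment, decide whether their number is odd.

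\begin{theorem}\label{thm:theta}
In the absence of coefficients, deciding whether a constraint has a most general solution is $\Theta_2^p$-complete. The same holds for normal conjunctions.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:dichotomy} the question is whether $\mu=1$. By Lemma~\ref{lem:normal} the two versions are polynomially equivalent.

\smallskip\noindent\emph{Membership.}
Let $\Phi$ be normal, with notation as in Sec.~\ref{sec:lift}. Let $S_{ij}$ be the constraint $y_i\symm y_j\nsubseteq\{y_1,\dots,y_m\}$, and let $Q$ be the set of pairs $(i,j)$ for which $\Phi\wedge S_{ij}$ is satisfiable. We claim that
\[
\textstyle\mu(\Phi)=1\quad\text{iff}\quad\Phi\wedge\bigwedge_{(i,j)\in Q}S_{ij}\ \text{ is satisfiable.}
\]

Suppose that a model $M^*$ has the greatest profile, and let $M\models\Phi\wedge S_{ij}$. By \eqref{eq:unnamed}, some $W\in P_M$ contains exactly one of $y_i,y_j$. By Corollary~\ref{cor:profiles}, $W\in\prof(M^*)$. So $M^*y_i\symm M^*y_j$ is infinite, and $M^*\models S_{ij}$.

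Conversely, let $M^*$ satisfy the displayed conjunction, and suppose that $W\in P_M\setminus P_{M^*}$ for some model $M$. The terms $E_M$ and $E_{M^*}$ differ only in their last union, so $W$ contains exactly one of $y_i,y_j$ for some $i\sim_{M^*}j$. A model with profile $P_M$ then satisfies $S_{ij}$. Thus $(i,j)\in Q$ and $M^*\models S_{ij}$, contrary to $M^*y_i=M^*y_j$. Hence $P_{M^*}$ includes every $P_M$, and the claim is proved.

The cardinality of $Q$ can be found by binary search, with logarithmically many \NP\ queries. One more query asks whether some model satisfies that many of the constraints $S_{ij}$.

\smallskip\noindent\emph{Hardness.}
Take $F_1,\dots,F_{2k}$ as above, with pairwise disjoint sets of letters. Obtain $F_j^*$ from $F_j$ by regarding each letter $p$ as a set variable and replacing it by the atom $\emptyset\in p$. With new variables $u_i,v_i$, put
\[
\Gamma\coloneqq\bigwedge_{i=1}^k\Big(v_i=\emptyset\ \vee\ \big(u_i=\emptyset\wedge F_{2i-1}^*\big)\ \vee\ F_{2i}^*\Big).
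\]

If the number of satisfiable formulae is odd, then for some $i$ the formula $F_{2i-1}$ is satisfiable and $F_{2i}$ is not. In this case $u_i$ is infinite in some model of $\Gamma$, and $v_i$ is infinite in another, but in no model are both nonempty. So there is no greatest profile.

If the number is even, let $J$ be the set of all $i$ such that $F_{2i}$ is unsatisfiable. For $i\in J$, the formula $F_{2i-1}$ is unsatisfiable too, so $v_i$ is empty in every model. Take an assignment in which these $v_i$ are empty, every place avoiding them is the place of infinitely many sets, and $\emptyset$ is positioned so as to satisfy $F_{2i}^*$ for all $i\notin J$. This is a model of $\Gamma$ with the greatest profile.

So $\mu(\Gamma)=1$ iff the number is even.\qed
\end{proof}

\section{Undecidability of solvability with one coefficient}\label{sec:undec}

Without coefficients, the existence of a solution is just satisfiability. We now show that one coefficient $c$ and one unknown $x$ suffice to simulate a two-counter machine. The coefficient is a candidate invariant of the computation, and the unknown must expose a flaw in it. Boolean operators let the single unknown carry both counters, as
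\[
u\coloneqq x\cap c\qquad\text{and}\qquad w\coloneqq x\setminus c .
\]

A machine has finitely many states, taken to be natural numbers, including an initial state $q_0$ and a halting state $q_{\mathrm{h}}$. Each non-halting state $q$ has one instruction, acting on one of the two counters. An \emph{increment} adds one to the counter and goes to a state $q'$. A \emph{test} goes to $q'$ if the counter is zero, and otherwise subtracts one and goes to $q''$. Whether a machine halts from the configuration $(q_0,0,0)$ is a $\Sigma_1^0$-complete problem \cite{Min67}.

With natural numbers read as von Neumann ordinals, represent the values of the two counters by
\[
a_0\coloneqq\emptyset,\quad a_{i+1}\coloneqq\{a_i\},\qquad b_0\coloneqq\{3,4,5\},\quad b_{j+1}\coloneqq\{b_j\}.
\]
Using Kuratowski pairs, define the \emph{code} $[q,s,t]\coloneqq\{\emptyset,\{(q,(s,t))\}\}$. A code has exactly two members and determines $q$, $s$, and $t$. Let $\Omega(c,x)$ be the conjunction of the following constraints:
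\begin{enumerate}[label=(\Roman*)]
\item $b_0\cap c=\emptyset\ \wedge\ [q_0,a_0,b_0]\in c\ \wedge\ [q_{\mathrm{h}},u,w]\notin c$;
\item $[q,u,w]\in c\longrightarrow(u\in c\wedge w\notin c)$, for every state $q$;
\item for an increment at $q$ of the first or of the second counter, respectively,
\[
[q,u,w]\in c\longrightarrow[q',\{u\},w]\in c,\qquad [q,u,w]\in c\longrightarrow[q',u,\{w\}]\in c\,;
\]
\item for a test at $q$ of the first or of the second counter, respectively,
\begin{gather*}
\big([q,a_0,w]\in c\rightarrow[q',a_0,w]\in c\big)\wedge\big([q,\{u\},w]\in c\rightarrow[q'',u,w]\in c\big),\\
\big([q,u,b_0]\in c\rightarrow[q',u,b_0]\in c\big)\wedge\big([q,u,\{w\}]\in c\rightarrow[q'',u,w]\in c\big).
\end{gather*}
\end{enumerate}

\begin{lemma}\label{lem:diverge}
If the machine does not halt, there is a set $c$ such that $\Omega(c,x)$ holds for every set $x$.
\end{lemma}
\begin{proof}
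Let $c$ consist of all the $a_i$ and of the codes $[q,a_i,b_j]$ of the configurations $(q,i,j)$ reached by the machine. Members of $c$ have at most two members, so $b_0\cap c=\emptyset$ and $b_0\notin c$. If $b_{j+1}\in c$, then this singleton is some $a_{i+1}$, whence $b_j=a_i\in c$. By induction, no $b_j$ belongs to $c$.

No code equals any $a_i$. So $[q,s,t]\in c$ holds iff $s=a_i$ and $t=b_j$ for a reached configuration $(q,i,j)$. This gives (I), (II), and (III), whatever the values of $u$ and $w$. It also gives (IV): since $a_0$ and $b_0$ are not singletons, $a_i=a_0$ forces $i=0$, while $a_i=\{u\}$ forces $i>0$ and $u=a_{i-1}$, and likewise for the $b_j$.\qed
\end{proof}

\begin{lemma}\label{lem:halt}
If the machine halts, there is a term $s$ in the variable $c$ such that $\models\neg\Omega(c,s)$.
\end{lemma}
\begin{proof}
Suppose that it halts after $T$ steps, and let $h_1,\dots,h_n$ list the sets $a_i\cup b_j$ with $i,j\leq T$. We claim that, for every set $c$, some $h_l$ falsifies $\Omega(c,h_l)$.

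Assume that $c$ is a counterexample. We show by induction along the run that each reached configuration $(q,i,j)$ satisfies
\[
[q,a_i,b_j]\in c,\qquad a_{i'}\subseteq c\ \text{ for } i'\leq i,\qquad b_{j'}\cap c=\emptyset\ \text{ for } j'\leq j .
\]
For the initial configuration this follows from (I). Suppose it holds for $(q,i,j)$. Then, for $i'\leq i$ and $j'\leq j$, the choice $x=a_{i'}\cup b_{j'}$ gives $u=a_{i'}$ and $w=b_{j'}$.

With $x=a_i\cup b_j$, clause (II) yields $a_{i+1}\subseteq c$ and $b_{j+1}\cap c=\emptyset$. If the next step is an increment or a test that finds zero, the same $x$ puts the next code in $c$, by (III) or (IV). If it is a decrement, use (IV) with $x=a_{i-1}\cup b_j$ or $x=a_i\cup b_{j-1}$. This completes the induction. At the halting configuration, $x=a_i\cup b_j$ violates (I), and the claim follows.

Now put $s_n\coloneqq h_n$. For $l<n$, let $s_l$ be a term that equals $h_l$ if $\neg\Omega(c,h_l)$ holds, and $s_{l+1}$ otherwise. Lemma~\ref{lem:patch} provides these terms, because all the values involved are subsets of the hereditarily finite set $h_1\cup\dots\cup h_n$. By the claim, $s\coloneqq s_1$ is as required.\qed
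\end{proof}

\begin{theorem}\label{thm:undec}
It is $\Sigma_1^0$-complete to decide, given a term $t$ in two variables $c$ and $x$, whether the equation $t=\emptyset$ has a solution relative to the coefficient $c$. The truth of sentences $(\forall c)(\exists x)\ t=\emptyset$ in the von Neumann universe is undecidable too.
\end{theorem}
\begin{proof}
Validity of constraints is decidable, so solvability can be semidecided by enumerating substitutions. Given a machine, let $t\coloneqq e_{\neg\Omega}$, as in Lemma~\ref{lem:equation}. If the machine halts, Lemma~\ref{lem:halt} gives a solution, and the sentence is true. If it does not halt, the sentence is false by Lemma~\ref{lem:diverge}, so there is no solution.\qed
\end{proof}

\section{Related and further work}\label{sec:related}

Reproductive solutions of Boolean equations are surveyed in \cite{MN89}. Solvability of such equations with coefficients is $\Pi_2^p$-complete \cite{Baa98}. The recipe `keep a model, replace a non-model' is L\"owenheim's. It also yields most general unifiers in discriminator varieties \cite{Bur92}, where unrestricted case distinction is a term. Lemma~\ref{lem:patch} is the part of that device which remains available for nested sets. For most general solutions in other logical settings, see \cite{Wer17,Sof26}.

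The closest work on sets concerns \emph{set unification}, surveyed in \cite{DPR06}. There, finite complete sets of unifiers are computed for equations between terms built with union and singleton, or with element insertion. Difference and negation are not part of those equations. Removal of a single element is treated in \cite{DOP99}. The constraint solver of \cite{DPPR00} handles union, disjointness, and negative literals, but its solved forms retain constraints on the variables. We know of no earlier result that removes all such side conditions, or that determines the number of families needed when difference and singleton are both present. Theorem~\ref{thm:dichotomy} shows that the finite complete sets of unifiers of \cite{DPR06} have no counterpart in our signature, except when one unifier suffices.

Nullary unification is known for the modal logic $\mathbf{K}$ \cite{Jer15} and for \L ukasiewicz logic \cite{MS13}. B\"urckert \cite{Bue89} showed that free constants can make a decidable unification problem undecidable. Theorem~\ref{thm:undec} shows that this happens for the basic operations on sets, with the least possible numbers of unknowns and constants. Undecidable quantified fragments of set theory have long been known (see, e.g., \cite{PP88}), and encoding a machine by an invariant is a standard technique. The point of our encoding is that it needs only two variables and produces a solving term. By contrast, $\exists^*\forall$-sentences whose only symbols are $\in$ and $=$ are decidable \cite{OPP96}.

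Two questions remain open. Is solvability with coefficients decidable for the membership conjunctions of Corollary~\ref{cor:mls}(b)? Does finite parametrization persist when the powerset operator is admitted both in constraints and in solutions?

\appendix
\section{Reduction of constraints to normal conjunctions}\label{app:normal}

We prove Lemma~\ref{lem:normal}. Let $e_\Phi$ be as in Lemma~\ref{lem:equation}. Each variable serves as its own name. Give every other distinct subterm of $e_\Phi$ a new variable $u$ as its name, and let $\eta u$ be that subterm. Denoting by $v$ and $w$ the names of its immediate subterms, include in $\Phi'$:
\begin{itemize}
\item $u=u\setminus u$, if the subterm is $\emptyset$;
\item $u=v\setminus w$, if it is a difference;
\item $u=\{v\}$, if it is a singleton;
\item $d=u\setminus v\ \wedge\ d=w\setminus v\ \wedge\ o=v\setminus u\ \wedge\ o=o\setminus o$, if it is a union.
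\end{itemize}
In the last case $d$ and $o$ are new, with $\eta d\coloneqq\eta w\setminus\eta v$ and $\eta o\coloneqq\emptyset$. Those four literals determine $d$ and $o$, and say that $u\setminus v=w\setminus v$ and $v\subseteq u$, that is, $u=v\cup w$.

By induction on subterms, the literals listed hold exactly in the assignments $M\eta$ with $M$ over $X$. Finally, add $u=u\setminus u$ for the name $u$ of $e_\Phi$. This literal holds in $M\eta$ iff $M\models\Phi$. With shared subterms, the construction takes polynomial time.

Since $\eta^\circ(U)\cap X=U$ for all $U\subseteq X$, the map $\eta^\circ$ is injective. By Lemma~\ref{lem:support}(a), $\prof(M\eta)=\eta^\circ[\prof(M)]$. So the profiles of the models of $\Phi$ and those of the models of $\Phi'$ form isomorphic partial orders, and $\mu(\Phi')=\mu(\Phi)$.\qed

\end{document}
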